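\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\KL}{\mathsf D_{\mathsf{KL}}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\sK}{\mathsf K}
\newcommand{\sn}{\mathsf n}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}

\title[Certifying Multivariate FSD]{The Sample Complexity of Certifying Multivariate Stochastic Dominance via Entropic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

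\begin{document}

\begin{abstract}
The claim that one model almost dominates another on several metrics is an upper bound on an optimal transport cost. We ask how many samples are needed to certify this claim at a given pair of distributions, by a test whose level holds for all distributions. The answer is governed by an entropic quantity: the least $K$ such that the claim is witnessed by a coupling with density at most $K$ with respect to the product measure. The empirical transport cost needs about $K$ samples. We prove that at every pair, in every dimension, and up to a slack in the threshold, order $K^{1/2}$ samples are necessary and order $K^{2/3}$ are sufficient. Both exponents are sharp, as is the dependence on the level. The exponent is $1/2$ if one model can be sampled freely. For the basic dominance costs it is also $1/2$ with $o(\log K)$ metrics, whereas $O(\log K)$ metrics can bring it arbitrarily close to $2/3$. For independent metrics, the exponential growth rate of $K$ is a Legendre transform of the entropic transport cost. Entropic regularization thus describes which dominance claims the data can support. We also treat families of alternatives and models evaluated on shared prompts.
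\end{abstract}

\maketitle

\section{Introduction}

An evaluator who scores two language models on $d$ metrics obtains two distributions $\mu,\nu$ on $\R^d$, and would like to report that the first model is better however the metrics are aggregated. This is \emph{first order stochastic dominance} (FSD). By Strassen's theorem \cite{Str}, it holds exactly when some coupling $(X,Y)$ of $\mu,\nu$ satisfies $X\ge Y$. Since exact dominance is fragile, one tests almost dominance, which asks for a coupling with a small average violation. This optimal transport (OT) formulation was developed by del Barrio et al.\ \cite{dB} for $d=1$ and by Rioux et al.\ \cite{Rio} for general $d$. Related indices, and their meaning in terms of utilities, are studied in \cite{KS,Lig,MW}.

Empirical OT converges slowly in high dimension. Rioux et al.\ therefore add an entropic penalty, prove a central limit theorem for the resulting violation ratio, and test the null hypothesis that almost dominance fails. Their guarantee is asymptotic and concerns the penalized index. It leaves open the evaluator's question: \emph{for these two models, how many samples does it take to certify the unpenalized claim?} Minimax lower bounds for OT \cite{KW,MNW,NR} describe the worst pair in a class. Finite sample bounds for regularized OT \cite{GNS,Sto} adapt to the pair, but they analyze one estimator and place no limit on other procedures.

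We answer the question for arbitrary pairs. Let $K$ be the least density bound, relative to $\mu\otimes\nu$, of a coupling that witnesses the claim. At fixed level and accuracy, and up to a slack in the threshold, the sample sizes are as follows.
\begin{center}
\smallskip
\begin{tabular}{ll}
\toprule
Empirical OT cost & $K$\\
Best test, unlimited samples from one model & $K^{1/2}$\\
Best test, basic dominance costs, $d=o(\log K)$ & $K^{1/2+o(1)}$\\
Best test, any bounded cost, any $d$ & from $K^{1/2}$ to $K^{2/3}$, both attained\\
\bottomrule
\end{tabular}
\smallskip
\end{center}
Section \ref{sec:order} sets up the testing problem, and Section \ref{sec:entropic} relates $K$ to entropic OT. Section \ref{sec:main} states the results and applies them to benchmarking. The optimal tests are tailored to the pair, but a single test serves a whole parametric family at little extra cost.

Several ideas come from earlier work. Couplings with bounded density are the capacity constrained plans of Korman and McCann \cite{KM}. The link between mutual information and random codebooks is classical, and appears for OT in \cite{BWO,Liu,SLY}. Our square root lower bound uses the birthday argument familiar from distribution-free inference \cite{LB,MS}. Verifying a supplied description of a distribution by identity testing is an idea of Chiesa and Gur \cite{CG}, and we use the identity test of \cite{DGPP} as a black box. Our partition in low dimension is Bentley's divide and conquer \cite{Ben}, used in the spirit of \cite{LE}.

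The exponent $2/3$ is known from closeness testing \cite{Bat,DGKPP}. There it arises because the common distribution is unknown, and it drops to $1/2$ once that distribution is specified. Here it persists at a fully specified pair. To our knowledge, the bounds at every pair, the dimension-free test achieving $K^{2/3}$, and the transition at $d\asymp\log K$ are new.

\para{Notation} Inequalities between vectors are coordinatewise, and $z_+=\max(z,0)$. We write $\Pi(\mu,\nu)$ for the set of couplings, $\TV$ for total variation distance, $\KL$ for relative entropy, and $\hat\mu_n,\hat\nu_n$ for empirical measures of independent samples. The letter $C$ denotes universal constants.

\section{Optimal Transport and Certification of Stochastic Order}\label{sec:order}

\subsection{Almost FSD as a Bound on a Transport Cost}

Throughout, $S$ is a Polish space, usually a closed subset of $\R^d$, and $c:S\times S\to[0,1]$ is lower semicontinuous. Put
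\[
\OT_c(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi .
\]
As in \cite{Rio}, $\OT_h$ refers to the cost $\sum_i h(y_i-x_i)$, and $\bar h(z)=h(z)+h(-z)$. The claims we wish to certify have the form $\OT_c(\mu,\nu)\le t$.

\begin{example}[Dominance costs]\label{ex}
1) For $c_0(x,y)=\one\{x\not\ge y\}$, the value $\OT_{c_0}$ is the least probability of a violation \cite{KS}. It vanishes exactly under FSD.

2) Let $S=[0,1]^d$, $h(z)=z_+$ and $0<\varepsilon_0<1/2$. The unpenalized violation ratio is $\varepsilon_h=\OT_h/\OT_{\bar h}$, with $0/0=0$. By \cite[Theorem 3.8]{MW}, $\varepsilon_h\le\varepsilon_0$ means that $\mu$ is preferred to $\nu$ by every utility with partial derivatives in $[\varepsilon_0/(1-\varepsilon_0),1]$. Define
\[
c_1(x,y)=\varepsilon_0+\frac1d\sum_{i=1}^d\big((y_i-x_i)_+-\varepsilon_0|y_i-x_i|\big)\in[0,1].
\]
We have $|z|=2z_+-z$, and $\int\sum_i(y_i-x_i)\,d\pi$ does not depend on the coupling. Hence the same couplings minimize all three costs, and
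\begin{equation}\label{eq:ratio}
\OT_{c_1}-\varepsilon_0=(\varepsilon_h-\varepsilon_0)\,\OT_{\bar h}/d .
\end{equation}
So $\varepsilon_h\le\varepsilon_0$ if and only if $\OT_{c_1}\le\varepsilon_0$.

3) After rescaling, any bounded continuous cost $\sum_ih(y_i-x_i)$ is allowed. For bounded metrics, this covers the numerators of the other ratios in \cite{Rio}.
\end{example}

For $J\subset\{1,\dots,d\}$, let $O_J$ be the set of $(x,y)\in S\times S$ with $\{i:x_i<y_i\}=J$. We call $c$ \emph{sign-additive} if on each $O_J$ it has the form $f_J(x)+g_J(y)$. The two basic costs $c_0$ and $c_1$ are sign-additive.

\subsection{Valid Tests and Sample Complexity at a Pair}

Fix $t\in(0,1)$ and $\alpha\in(0,1/10]$. A test, possibly randomized, observes independent samples $X_1,\dots,X_n\sim\mu'$ and $Y_1,\dots,Y_m\sim\nu'$. It \emph{certifies} when it rejects
\[
H_0:\ \OT_c(\mu',\nu')>t .
\]
It is \emph{valid} if it certifies with probability at most $\alpha$ at every pair in $H_0$. Its \emph{power} at a pair is the probability that it certifies there.

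\begin{definition}[Sample complexity at a pair]
Fix $(\mu,\nu)$. Let $\sn_2(t)$ be the least $n$ for which some valid test with $m=n$ has power at least $2/3$ at $(\mu,\nu)$. Define $\sn_1(t)$ in the same way, with $m$ allowed to be arbitrarily large.
\end{definition}

Thus $\sn_1\le\sn_2$, and these numbers describe the power envelope of the problem. A lower bound on them applies to every valid procedure, even one designed with $(\mu,\nu)$ in mind.

\section{Entropic Complexity of a Dominance Claim}\label{sec:entropic}

The entropic cost used in \cite{Rio} is
\[
\OT_{c,\lambda}(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\lambda\KL(\pi\|\mu\otimes\nu).
\]
Its penalty is the mean of the log-density of $\pi$. For finite samples we use the supremum instead.

\begin{definition}[Entropic complexity]
With $\inf\emptyset=\infty$, set
\[
\sK(t)=\inf\Big\{K\ge1:\ \text{some }\pi\in\Pi(\mu,\nu)\text{ satisfies }\pi\le K\,\mu\otimes\nu\text{ and }\int c\,d\pi\le t\Big\}.
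\]
\end{definition}

The function $\sK$ is nonincreasing. The following facts are elementary. Bounds similar to the third appear in \cite{GNS,Sto}.

\begin{lemma}\label{lem:basic}
For every $\lambda>0$, $n\ge1$ and $t\ge0$:
\begin{enumerate}[leftmargin=*]
\item $\OT_{c,\lambda}(\mu,\nu)\le t+\lambda\log\sK(t)$;
\item if $n<\sK(t)$, then $\E\,\OT_c(\hat\mu_n,\hat\nu_n)\ge\E\,\OT_c(\hat\mu_n,\nu)\ge t$;
\item $\E\,\OT_c(\hat\mu_n,\hat\nu_n)\le t+2\sqrt{\sK(t)/n}$.
\end{enumerate}
\end{lemma}

By McDiarmid's inequality, the empirical cost fluctuates by $O(n^{-1/2})$. So it takes about $\sK(t)$ samples to come down to $t$. An entropic penalty only increases it.

\section{The Sample Complexity of Certification}\label{sec:main}

\subsection{Statistical Limits}

Fix a slack $\delta\in(0,1]$ and write
\[
K_+=\sK(t+\delta),\qquad K_-=\sK(t-\delta),\qquad \Lambda=\delta^{-4}\log^2(2/\delta)\log(1/\alpha).
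\]

\begin{theorem}[Bounds at every pair]\label{thm:main}
For all $S,c,\mu,\nu$ as above:
\begin{enumerate}[leftmargin=*]
\item if $K_+\ge\delta^{-2}\log(1/\alpha)$, then
\[
\sn_2(t)\ge\sn_1(t)\ge\tfrac14\sqrt{K_+\log(1/\alpha)};
\]
\item we have
\[
\sn_1(t)\le C\big(K_-^{1/2}\Lambda^{1/2}+\Lambda\big),\qquad
\sn_2(t)\le C\big(K_-^{2/3}\Lambda^{1/3}+\Lambda\big).
\]
\end{enumerate}
\end{theorem}

For fixed $\delta$, the two bounds on $\sn_1$ have the same form in both $K$ and $\alpha$. The next theorem shows that the gap for $\sn_2$ reflects a real dependence on the dimension.

\begin{theorem}[Transition at $d\asymp\log K$]\label{thm:dim}
\leavevmode
\begin{enumerate}[leftmargin=*]
\item Let $S\subset\R^d$ and let $c$ be sign-additive. For every pair and every $\kappa\in(0,1/3]$,
\[
\sn_2(t)\le C\delta^{-2}\Big(\sqrt{M\log(1/\alpha)}+\log(1/\alpha)\Big),\qquad M=(6/\kappa)^{3d}(K_-/\delta)^{1+3\kappa}.
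\]
In particular, for fixed $\alpha$, we have $\sn_2(t)\le K_-^{1/2+o(1)}$ whenever $d+\log(1/\delta)=o(\log K_-)$.
\item Let $c=c_0$, let $s\ge2$ be even, and let $k\ge1$ be an integer with $2^{3sk/2}\ge32\log(1/\alpha)$. Put $K=2^{k(3s+2)/2}$. There is a pair on $\{0,1\}^d$, with $d\le2^s\log_2K$, such that $\mu$ dominates $\nu$, $(1-z)K\le\sK(z)\le K$ for all $z\in[0,1)$, and
\[
\sn_2(1/8)\ge\tfrac14K^{2s/(3s+2)}\log^{1/3}(1/\alpha).
\]
\end{enumerate}
\end{theorem}

For $k=1$, the last bound equals $\frac14(K/2)^{2/3}\log^{1/3}(1/\alpha)$. This matches Theorem \ref{thm:main} up to a constant. For fixed $s$ and growing $k$, we have $d=O(\log K)$. The exponent is already $4/7$ at $s=4$, and it tends to $2/3$ as $s$ grows.

The test behind Theorem \ref{thm:main} is Algorithm \ref{alg}. Let $q$ be the density of a witnessing coupling. The test checks that $q\,d\mu'd\nu'$ behaves like a cheap coupling of the unknown pair. When $n\ll K$, the matrix $q(X_i,Y_j)$ may have mostly empty rows, so its marginals cannot be estimated. They can still be \emph{tested}, by treating the sample $X_1,\dots,X_n$ as an alphabet. Each $Y_j$ emits the letter $i$ with probability proportional to $q(X_i,Y_j)$, and usually emits nothing. This produces about $nm/K$ letters, while testing uniformity on $n$ letters requires about $\sqrt n$. For $m=n$, these numbers balance at $n=K^{2/3}$.

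The matching lower bound hides a violation in pairs of orthogonal subspaces over $\F_2$, in such a way that any two observations have almost the correct joint law. Complete proofs are in Appendix \ref{app:proofs}.

\begin{remark}[On Theorem \ref{thm:main}]
1) Suppose a valid test using $n$ samples from $\mu'$ has power at least $2/3$ at $(\mu,\nu)$. Part (1) with $\delta=1/n$ gives $\sK(t+1/n)\le4n^2\log(1/\alpha)$. By Lemma \ref{lem:basic},
\[
\OT_{c,\lambda}(\mu,\nu)\le t+1/n+\lambda\log\big(4n^2\log(1/\alpha)\big)\quad\text{for every }\lambda>0.
\]
Thus any claim that can be certified also holds, up to a small error, for the entropic cost with $\lambda\ll1/\log n$.

2) Some true claims can never be certified. If $\mu=\nu$ is uniform on $\{(z,-z):0\le z\le1\}$ and $c=c_0$, then $\sK(t)=\infty$ for every $t<1$.
\end{remark}

\subsection{Consequences for Benchmarking}

We now apply these bounds to the comparison of models.

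\para{The violation ratio} In the setting of Example \ref{ex}(2), define $\varepsilon_h^{[K]}$ like $\varepsilon_h$, with both infima restricted to couplings $\pi\le K\mu\otimes\nu$. This is the counterpart of the entropic ratio of \cite{Rio} in which a bound $\log K$ on the log-density replaces the penalty.

\begin{corollary}\label{cor:ratio}
Let $\mu\ne\nu$, $\gamma\in(0,1]$ and $\delta=\gamma\,\OT_{\bar h}(\mu,\nu)/d$. Consider $H_0:\varepsilon_h(\mu',\nu')>\varepsilon_0$. If $\varepsilon_h^{[K]}(\mu,\nu)>\varepsilon_0+\gamma$, then Theorem \ref{thm:main}(1) holds with $K$ in place of $K_+$. If $\varepsilon_h^{[K]}(\mu,\nu)<\varepsilon_0-\gamma$, then Theorems \ref{thm:main}(2) and \ref{thm:dim}(1) hold with $K$ in place of $K_-$.
\end{corollary}

So the smallest ratio that $n$ samples can certify is an entropic ratio, up to the slack. Its budget $\log K$ is about $2\log n$ in low dimension, and between $\frac32\log n$ and $2\log n$ in general.

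\para{Many metrics} For independent metrics, the usual entropic cost determines the growth rate.

\begin{theorem}[Independent metrics]\label{thm:product}
Let $\mu_0,\nu_0$ be laws on a closed set $S_0\subset\R$, and let $h$ be continuous with $0\le h(y-x)\le1$ on $S_0^2$. Take $\mu=\mu_0^{\otimes d}$, $\nu=\nu_0^{\otimes d}$ and $c(x,y)=\frac1d\sum_ih(y_i-x_i)$ on $S=S_0^d$. Fix $\alpha$ and $t>\OT_h(\mu_0,\nu_0)$, and put
\[
R(t)=\sup_{\lambda>0}\frac{\OT_{h,\lambda}(\mu_0,\nu_0)-t}{\lambda}.
\]
Then $R(t)<\infty$ and, as $d\to\infty$,
\[
\frac{\log\sK(t)}d\to R(t),\qquad\frac{\log\sn_1(t)}d\to\frac{R(t)}2,\qquad
\frac{R(t)}2-o(1)\le\frac{\log\sn_2(t)}d\le\frac{2R(t)}3+o(1).
\]
Moreover, $R(t)>0$ whenever $t<\iint h(y-x)\,d\mu_0d\nu_0$.
\end{theorem}

The curse of dimensionality is therefore present even at a pair of shifted standard Gaussians, where dominance holds exactly.

\para{Unknown pairs} The weak dependence on $\alpha$ makes it cheap to handle many alternatives at once.

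\begin{corollary}\label{cor:family}
Let $\mathcal A$ be a family of pairs, each with $\sK(t-\delta)\le K$. Suppose $\mathcal A$ has $N$ members such that every member is within total variation $1/(10n)$ of one of them in both marginals. Let $\Lambda_N$ be $\Lambda$ with $\alpha/N$ in place of $\alpha$. If $n\ge C(K^{2/3}\Lambda_N^{1/3}+\Lambda_N)$, then a single valid test with $m=n$ has power at least $2/3$ throughout $\mathcal A$.
\end{corollary}

The family is used only to obtain power, and the test remains valid if it is misspecified. For fixed $\alpha$ and $\delta$, the sample size is $o(K)$ as soon as $\log N=o(K)$. For Gaussian pairs with bounded means and with covariance eigenvalues bounded above and below, $\log N=O(d^2\log(dn))$.

Some restriction on $\mathcal A$ is necessary. Let $\nu$ be uniform on an antichain of $K$ points, and let $\mu$ be any law on it. Every coupling has density at most $K$, and $\OT_{c_0}=\TV$. Distinguishing $\TV\le1/8$ from $\TV>1/4$ takes order $K/\log K$ samples \cite{VV}.

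\para{Shared prompts} When both models answer the same prompts, we observe $n$ independent pairs $(X_i,Y_i)$ from a joint law $P'$. A test is now valid if it has level $\alpha$ at every $P'$ whose marginals satisfy $H_0$. For $P\in\Pi(\mu,\nu)$, let $\sn_P(t)$ be the least $n$ for which such a test has power at least $2/3$ at $P$. Define $\sK_P(t)$ like $\sK(t)$, with the constraint relaxed to
\[
\pi\le P+K\,\mu\otimes\nu .
\]

\begin{theorem}[Paired samples]\label{thm:paired}
If $\sK_P(t+\delta)\ge4\delta^{-2}\log(1/\alpha)$, then
\[
\sn_P(t)\ge\tfrac14\sqrt{\sK_P(t+\delta)\log(1/\alpha)}.
\]
In all cases, $\sn_P(t)\le C\big((\sK_P(t-\delta)/\delta^2)^{2/3}\Lambda^{1/3}+\Lambda\big)$.
\end{theorem}

Any part of the observed coupling can thus be used for free. The mass that has to be rematched obeys the same exponents as before.

\section{Conclusion}

The entropic complexity of a dominance claim determines the cost of certifying it, at every pair and for every valid procedure, up to an exponent between $1/2$ and $2/3$. This interval cannot be narrowed in general. It reduces to $1/2$ with unlimited samples from one model, and for the basic dominance costs in low dimension.

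Some questions remain open. We have not identified the exponent of $\sn_2$ for each individual pair with $d\gtrsim\log K$, even for independent metrics. We do not claim that the dependence on $\delta$ is optimal. Finally, the test in Corollary \ref{cor:family} searches over a net, and an efficient version would be valuable in practice.

\appendix

\section{Algorithm}\label{app:alg}

Let $\pi\in\Pi(\mu,\nu)$ satisfy $\pi\le K\mu\otimes\nu$ and $\int c\,d\pi\le t-\delta$. Let $q:S\times S\to[0,K]$ be a Borel version of its density. After setting $q=0$ on null sets of rows and columns, we may assume that
\begin{equation}\label{eq:version}
\int q(x,\cdot)\,d\nu\le1\quad\text{and}\quad\int q(\cdot,y)\,d\mu\le1\qquad\text{for all }x,y\in S.
\end{equation}
The algorithm calls the uniformity check of Lemma \ref{lem:blank} in Appendix \ref{app:identity}.

\begin{algorithm}[H]
\caption{Certifying $\OT_c\le t$}\label{alg}
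\begin{algorithmic}[1]
\STATE \textbf{Input:} $t,\delta,\alpha,K,\mu,\nu,q$, and samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ with $n\le m$.
\STATE Set $\eta=\delta/9$, $H=\log(100/\alpha)$ and $T=2m+K(1+\log(100/\eta))$.
\STATE \textbf{Truncate.} Set $\chi(y)=\one\{\sum_iq(X_i,y)\le T\}$ and $\chi'(x)=\one\{\sum_jq(x,Y_j)\le T\}$.
\STATE \textbf{Score.} Set $G=\frac1{nm}\sum_{i,j}(1-c(X_i,Y_j))\,q(X_i,Y_j)\,\chi'(X_i)\chi(Y_j)$.
\STATE \textbf{Row check.} Set $a_i=\int q(X_i,y)\chi(y)\,d\nu(y)$. Independently for each $j$, draw $I_j\in\{0,\dots,n\}$, giving each $i\ge1$ the probability
\[
\big(q(X_i,Y_j)\chi(Y_j)+1-a_i\big)/(2T).
\]
Apply Lemma \ref{lem:blank} to $I_1,\dots,I_m$ with $k=n$ and $\theta=1/(2T)$.
\STATE \textbf{Column check.} Do the same with $(X,n,\mu,\chi')$ and $(Y,m,\nu,\chi)$ exchanged.
\STATE \textbf{Certify} if both checks pass and $G>1-t+6\eta$.
\end{algorithmic}
\end{algorithm}

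The probabilities in the row check are nonnegative by \eqref{eq:version}, and their sum is at most $(T+n)/(2T)\le1$. The same holds for the column check.

\section{Proofs of main results}\label{app:proofs}

Call a pair of Borel functions $f,g:S\to[0,1]$ a \emph{cover} if $f(x)+g(y)\ge1-c(x,y)$ for all $x,y$. We use Kantorovich duality in the form
\begin{equation}\label{eq:dual}
1-\OT_c(\mu',\nu')=\inf_{\text{covers}}\Big(\int f\,d\mu'+\int g\,d\nu'\Big).
\end{equation}
Theorem 5.10 of \cite{Vil} gives this with bounded continuous $f,g$ of unrestricted range. Such a pair has $\inf f+\inf g\ge0$, so we can move a constant from one to the other to make both nonnegative. Truncating both at $1$ then gives a cover.

\subsection{Proof of Lemma \ref{lem:basic}}

Part (1) holds because $\pi\le K\mu\otimes\nu$ implies $\KL(\pi\|\mu\otimes\nu)\le\log K$.

The first inequality in (2) is Jensen's, since $\OT_c$ is a supremum of affine functionals by \eqref{eq:dual}. For the second, every coupling of $\hat\mu_n$ and $\nu$ has the form $\sum_i\delta_{X_i}\otimes w_i\nu$, where $w_i\ge0$, $\sum_iw_i=1$ and $\int w_i\,d\nu=1/n$. Fix a sequence of such tuples that is dense among them in $L^1(\nu)^n$. Given $\eta>0$, select the first tuple whose cost is within $\eta$ of optimal. This selection is measurable. The expectation of the selected coupling lies in $\Pi(\mu,\nu)$, and it is at most $n\,\mu\otimes\nu$ because $w_i\le1$. Since $n<\sK(t)$, its cost exceeds $t$. Let $\eta\downarrow0$.

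For (3), let $q\le K$ be the density of a coupling of cost at most $t$. Put $a(x)=\int q(x,\cdot)\,d\hat\nu_n$ and $b(y)=\int q(\cdot,y)\,d\hat\mu_n$. Every cover satisfies
\[
\iint(1-c)q\,d\hat\mu_nd\hat\nu_n\le\int f\,d\hat\mu_n+\int g\,d\hat\nu_n+\int|a-1|\,d\hat\mu_n+\int|b-1|\,d\hat\nu_n.
\]
The left side has mean at least $1-t$. Each of the last two terms has mean at most $\sqrt{K/n}$, by a variance bound. Minimize over covers, take expectations, and let $K\downarrow\sK(t)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of part (1)]
Take a valid test with sample sizes $n,m$ and power at least $2/3$ at $(\mu,\nu)$. Suppose first that $K_+<\infty$. Since $K_+>2$, there is an integer $N\in[K_+/2,K_+)$. If $n>N/2$, then $n>K_+/4\ge\frac14\sqrt{K_+\log(1/\alpha)}$. So assume $n\le N/2$.

Draw $Z_1,\dots,Z_N$ independently from $\mu$, and let $\mu'$ be their empirical measure. By Lemma \ref{lem:basic}(2), $\E\,\OT_c(\mu',\nu)\ge t+\delta$. Changing one $Z_i$ changes this cost by at most $1/N$, so McDiarmid's inequality gives
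\[
\mathbb P\big(\OT_c(\mu',\nu)\le t\big)\le e^{-2N\delta^2}\le\alpha .
\]
Run the test on samples from $(\mu',\nu)$. Averaged over $Z$, it certifies with probability at most $2\alpha$.

The first sample can be written as $Z_{I_1},\dots,Z_{I_n}$ with independent uniform indices. These indices are distinct with probability $\prod_{i<n}(1-i/N)\ge e^{-n^2/N}$. Given that event, the data have law $\mu^{\otimes n}\otimes\nu^{\otimes m}$. Hence $\frac23e^{-n^2/N}\le2\alpha$. As $\alpha\le1/10$,
\[
n^2\ge N\log\frac1{3\alpha}\ge\frac{K_+}4\log\frac1\alpha .
\]
If $K_+=\infty$, the first inequality holds for all large $N$, so no such test exists.
\end{proof}

Part (2) follows from a bound for unequal sample sizes.

\begin{lemma}\label{lem:test}
There is a universal $C_0\ge1$ such that Algorithm \ref{alg} is valid, and has power at least $0.9$ at $(\mu,\nu)$, whenever $n\le m$ and $n^2m\ge C_0T^2H/\eta^4$.
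\end{lemma}

\begin{proof}
Since $T\ge2m$, the hypothesis implies
\begin{equation}\label{eq:sizes}
m\ge n\ge\frac{n^2}m\ge\frac{C_0H}{\eta^4},\qquad
\frac{nm}T\ge\frac{\sqrt{C_0mH}}{\eta^2}\ge\frac{\sqrt{C_0}}2\cdot\frac{\sqrt{mH}+H}{\eta^2}.
\end{equation}
For large $C_0$, both checks therefore meet the requirement of Lemma \ref{lem:blank}.

Let the data come from any pair $(\mu',\nu')$, and condition on $X=(X_1,\dots,X_n)$. Then $\chi$ is a fixed function, and the letters $I_j$ are independent with
\begin{equation}\label{eq:letters}
\mathbb P(I_j=i\mid X)=\theta(1+a_i'-a_i),\qquad a_i'=\int q(X_i,y)\chi(y)\,d\nu'(y),\qquad i\ge1 .
\end{equation}

\emph{Validity.} Suppose $\OT_c(\mu',\nu')>t$. By \eqref{eq:dual}, there is a nonrandom cover with $\int f\,d\mu'+\int g\,d\nu'\le1-t$. Since $f,g\ge0$, we have $G\le G_1+G_2$, where
\[
G_1=\frac1{nm}\sum_{i,j}f(X_i)q(X_i,Y_j)\chi(Y_j),\qquad
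G_2=\frac1{nm}\sum_{i,j}g(Y_j)q(X_i,Y_j)\chi'(X_i).
\]
We bound $G_1$ conditionally on $X$, and $G_2$ conditionally on $Y$.

Given $X$, there are two cases. If $\frac1n\sum_i(a_i'-a_i)_+>\eta$, then by \eqref{eq:letters} and Lemma \ref{lem:blank} the row check passes with probability at most $e^{-H}$. Otherwise, since $a_i\le1$,
\[
\E[G_1\mid X]=\frac1n\sum_if(X_i)a_i'\le\frac1n\sum_if(X_i)+\eta\le2.
\]
Given $X$, the variable $G_1$ is an average of $m$ i.i.d.\ terms in $[0,T/n]$. In this second case each has variance at most $2T/n$. Bernstein's inequality and \eqref{eq:sizes} give
\[
\mathbb P\big(G_1>\E[G_1\mid X]+\eta\mid X\big)\le e^{-nm\eta^2/(5T)}\le e^{-H}.
\]
By Hoeffding's inequality, $\frac1n\sum_if(X_i)\le\int f\,d\mu'+\eta$ except with probability $e^{-H}$. Altogether,
\[
\mathbb P\Big(\text{the row check passes and }G_1>\int f\,d\mu'+3\eta\Big)\le3e^{-H}.
\]
The same argument applies to the column check and $G_2$. Outside these two events, passing both checks forces $G\le1-t+6\eta$. So the test certifies with probability at most $6e^{-H}\le\alpha$.

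\emph{Power.} Let $(\mu',\nu')=(\mu,\nu)$. Then $a_i'=a_i$, and likewise for the columns, so each check fails with probability at most $e^{-H}\le0.001$.

Let $G^0$ be $G$ without the factors $\chi',\chi$. Its mean is $1-\int c\,d\pi\ge1-t+9\eta$. The kernel $(1-c)q$ has second moment at most $K$, and its conditional means given either argument lie in $[0,1]$. Thus
\[
\operatorname{var}G^0\le\frac1n+\frac1m+\frac K{nm}\le\frac{\eta^2}{100}
\]
for large $C_0$, by \eqref{eq:sizes} and $K\le T$. Hence $G^0\ge1-t+8\eta$ with probability at least $0.99$.

It remains to control the truncation. The event $\chi(Y_1)=0$ requires $\sum_{i\ge2}q(X_i,Y_1)>T-K$. By \eqref{eq:version} and the bound $e^z\le1+2z$ on $[0,1]$, we have $\int e^{q(\cdot,y)/K}d\mu\le e^{2/K}$ for every $y$. Therefore
\[
\mathbb P\big(\chi(Y_1)=0\mid X_1,Y_1\big)\le e^{(2n-T+K)/K}\le\eta/100 .
\]
The same holds for $\chi'(X_1)$, with $m$ in place of $n$. Since $\E q(X_1,Y_1)=1$, it follows that $\E(G^0-G)\le\eta/50$. By Markov's inequality, $G^0-G\le\eta$ with probability at least $0.98$. So with probability at least $0.9$, both checks pass and $G\ge1-t+7\eta$.
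\end{proof}

\begin{proof}[Proof of part (2)]
Assume $K_-<\infty$ and take $K=2K_-$. Put $K'=K(1+\log(100/\eta))$ and $\Lambda'=C_0H/\eta^4$, so that $T=2m+K'$.

If $m=n$, then $T^2\le8n^2+2K'^2$. Lemma \ref{lem:test} applies once $n\ge16\Lambda'$ and $n^3\ge4K'^2\Lambda'$. If instead $m=\max(n,\lceil K'\rceil)$, then $T\le3m$. The lemma applies once $n\ge9\Lambda'$ and $n^2\ge18K'\Lambda'$. Finally, $K'^j\Lambda'\le CK_-^j\Lambda$ for $j=0,1,2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}

\begin{lemma}\label{lem:partition}
For each integer $\ell\ge1$, the set $S\times S$ can be partitioned into at most $3^d2^\ell\binom{\ell+d}d$ Borel rectangles. Each of them either lies in a single $O_J$ or has $\mu\otimes\nu$ measure at most $4^{-\ell}$.
\end{lemma}

\begin{proof}
We split rectangles recursively. A rectangle $A\times B$ in state $(j,i)$ satisfies $\mu(A)+\nu(B)\le2^{1-j}$, and the truth value of $x_{i'}<y_{i'}$ is constant on it for each $i'\le i$. Start with $S\times S$ in state $(0,0)$, and stop when $j=\ell$ or $i=d$.

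To split, take a median of coordinate $i+1$ under the measure $\mu|_A+\nu|_B$, or any number if this measure is zero. Let subscripts denote comparison of that coordinate with the median. The five rectangles
\[
A_<\times B_<,\quad A_>\times B_>,\qquad A_\ge\times B_\le,\quad A_\le\times B_>,\quad A_<\times B_=
\]
partition $A\times B$. The first two have state $(j+1,i)$, and the last three have state $(j,i+1)$.

A final rectangle with $i=d$ lies in one $O_J$. One with $j=\ell$ has $\mu(A)\nu(B)\le4^{-\ell}$. Each sequence of states extends uniquely to a lattice path ending at $(\ell,d)$, and accounts for at most $2^\ell3^d$ final rectangles.
\end{proof}

\begin{proof}[Proof of part (1)]
Take $K=2K_-$ and $\pi$ as in Appendix \ref{app:alg}, and put $D=(6/\kappa)^d$. Apply the inequality $\binom{\ell+d}dz^\ell(1-z)^d\le1$ with $z=2^{-\kappa}\le1-\kappa/2$. It shows that Lemma \ref{lem:partition} gives at most $D2^{(1+\kappa)\ell}$ rectangles.

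Choose the least $\ell$ with $2^{(1-\kappa)\ell}\ge4DK/\delta$. Since $(1+\kappa)/(1-\kappa)\le1+3\kappa\le2$, there are at most $48D^3(K/\delta)^{1+3\kappa}\le CM$ nonempty rectangles $A_w\times B_w$. Call a rectangle bad if it lies in no $O_J$. The bad rectangles have total $\pi$-mass at most $KD2^{(1+\kappa)\ell}4^{-\ell}\le\delta/4$.

On a bad rectangle set $f_w=1$ and $g_w=0$. On any other, fix a point $(x_0,y_0)$ in it, and set $f_w(x)=c(x,y_0)$ and $g_w(y)=c(x_0,y)-c(x_0,y_0)$. Sign-additivity gives $c=f_w+g_w$ there. In all cases $f_w\in[0,1]$, $g_w\in[-1,1]$, and $c\le f_w+g_w$ on $A_w\times B_w$.

Let $p$ be the law under $\pi$ of the index of the rectangle containing $(X,Y)$. Choose a version of its conditional law given $X=x$ that is supported on $\{w:x\in A_w\}$ for every $x$. Use this kernel to attach a random label $W$ to each observation $X$. Label each $Y$ with $W'$ in the symmetric way.

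Under $(\mu',\nu')$, let $p',p''$ be the laws of $W,W'$, and put $F=\E f_W(X)+\E g_{W'}(Y)$. Couple the labels maximally, then draw $X$ and $Y$ from their conditional laws given their labels. This couples $\mu'$ and $\nu'$, and $c(X,Y)\le f_W(X)+g_{W'}(Y)+2\cdot\one\{W\ne W'\}$. Hence
\begin{equation}\label{eq:labels}
\OT_c(\mu',\nu')\le F+2\TV(p',p)+2\TV(p'',p).
\end{equation}

Certify if the empirical version of $F$ is at most $t-\delta/2$, and both label samples pass the identity test for $p$ at distance $\delta/16$ (Lemma \ref{lem:identity}). At $(\mu,\nu)$ we have $p'=p''=p$ and $F\le t-3\delta/4$. Under $H_0$, inequality \eqref{eq:labels} shows that $F>t-\delta/4$ or one of the two distances is at least $\delta/16$. By Hoeffding's inequality and Lemma \ref{lem:identity}, the stated sample size makes each of the three steps err with probability at most $\alpha/3$. The last assertion follows by letting $\kappa\downarrow0$ slowly.
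\end{proof}

\begin{proof}[Proof of part (2)]
Put $r=sk$ and $L=2^{3r/2}$, so that $K=2^kL$.

\emph{The pair.} Points $x$ are indexed by $(l,u,a)$ and points $y$ by $(l',v,b)$. Here $l,l'\in\{0,1\}^{3r/2}$ are called classes, $u,v\in(\F_2^s)^k=\F_2^r$, and $a,b\in\F_2^k$. The first $3r$ coordinates of a point are the bits of its class and their complements. For each $j\le k$ there are $2^{s+1}$ more coordinates, indexed by $(z,e)\in\F_2^s\times\F_2$:
\[
x_{j,z,e}=\one\{\langle u_j,z\rangle+a_j+e=0\},\qquad y_{j,z,e}=\one\{(z,e)=(v_j,b_j)\}.
\]
Thus $d=k(3s+2^{s+1})\le2^s\log_2K$, and
\begin{equation}\label{eq:edge}
x\ge y\iff l=l'\ \text{ and }\ \langle u_j,v_j\rangle+a_j+b_j=0\ \text{ for all }j .
\end{equation}
Let $\mu$ and $\nu$ be uniform on the points $x$ and $y$, respectively. Each $x$ dominates a fraction $1/K$ of the $y$, and each $y$ is dominated by a fraction $1/K$ of the $x$. So $K\one\{x\ge y\}$ is the density of an ordered coupling. A coupling with density at most $K'$ gives mass at most $K'/K$ to $\{x\ge y\}$. This proves the bounds on $\sK$.

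\emph{A random null pair.} We keep the classes uniform and alter the laws within each class, independently across classes. With probability $1/2$ a class is left unchanged. Otherwise it is \emph{planted}, as follows. Choose independently and uniformly a subspace $V\subset\F_2^r$ of dimension $r/2$, vectors $u^0,v^0\in\F_2^r$, and bits $\sigma,\tau$. Write $|a|=\sum_ja_j\in\F_2$. Within the class, let $\mu'$ and $\nu'$ be uniform on
\[
\{u\in u^0+V,\ |a|=\langle u,v^0\rangle+\sigma\}\quad\text{and}\quad
\{v\in v^0+V^\perp,\ |b|=\langle u^0,v\rangle+\tau\}.
\]
On these sets $\langle u+u^0,v+v^0\rangle=0$, so
\[
\langle u,v\rangle+|a|+|b|=\langle u^0,v^0\rangle+\sigma+\tau .
\]
The right side is a uniform bit. When it equals $1$, summing \eqref{eq:edge} over $j$ shows that the supports contain no ordered pair in this class. Thus $\OT_{c_0}(\mu',\nu')$ is at least a $\mathrm{Binomial}(L,1/4)$ variable divided by $L$. It is at most $1/8$ with probability at most $e^{-L/32}\le\alpha$.

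Let $Q$ be the law of the $2n$ observations, averaged over $(\mu',\nu')$. A valid test certifies under $Q$ with probability at most $2\alpha$.

\emph{Two observations in a planted class.} Given $V$, the uniform variables $u^0,v^0,\sigma,\tau$ make $(u,v,|a|,|b|)$ uniform. So one $x$ and one $y$ have exactly the same joint law as in an unchanged class.

Now take two points $(u,a)$ and $(u',a')$ from $\mu'$. We have $u=u'$ with probability $2^{-r/2}$. Given $u\ne u'$, the pair $(u,u')$ is uniform among distinct pairs, because $V$ and $u^0$ are uniform. It is also independent of $(v^0,\sigma)$. The parities $\langle u,v^0\rangle+\sigma$ and $\langle u',v^0\rangle+\sigma$ are then independent uniform bits. Hence, on $\{u\ne u'\}$, the planted law has density at least $1-2^{-r/2}$ with respect to the unchanged law. Since $V^\perp$ is also uniform, the same holds for two points from $\nu'$.

\emph{The likelihood ratio.} Let $P=\mu^{\otimes n}\otimes\nu^{\otimes n}$. The class labels have the same law under $P$ and $Q$, so $dQ/dP$ is a product over classes. Every factor is at least $1/2$, because a class is unchanged with that probability. A factor equals $1$ if the class has at most one observation from each sample.

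Let $Z_3$ count the classes with at least three observations. Let $Z_2$ count the pairs of observations from the same sample and class. Let $Z_=$ count those pairs that also share their vector $u$ or $v$. The preceding estimates give
\[
\frac{dQ}{dP}\ge2^{-Z_3-Z_=}(1-2^{-r/2})^{Z_2}\ge e^{-Z},\qquad Z=Z_3+Z_=+2^{1-r/2}Z_2 .
\]
Put $\rho=n/L^{2/3}$. Since $2^{r/2}=L^{1/3}$,
\[
\E_PZ\le\binom{2n}3L^{-2}+(2^{-r}+2^{1-r/2})\frac{n^2}L\le\frac43\rho^3+3\rho^2.
\]
Let $\phi$ be the certification probability of a valid test given the data, and suppose $\E_P\phi\ge2/3$. Jensen's inequality under the law $\phi\,dP/\E_P\phi$ gives
\[
2\alpha\ge\E_P[\phi e^{-Z}]\ge\tfrac23\exp\big(-\tfrac32\E_PZ\big).
\]
Therefore $2\rho^3+\frac92\rho^2\ge\frac12\log(1/\alpha)$. As $\log(1/\alpha)\ge1$, this forces $\rho\ge\frac14\log^{1/3}(1/\alpha)$. Finally, $L^{2/3}=K^{2s/(3s+2)}$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:ratio} and \ref{cor:family}}

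Identity \eqref{eq:ratio} remains true when all three infima are restricted to $\pi\le K\mu\otimes\nu$, and this restriction can only increase $\OT_{\bar h}$. So the restricted value of $\OT_{c_1}$ exceeds $\varepsilon_0+\delta$ in the first case of Corollary \ref{cor:ratio}, and is below $\varepsilon_0-\delta$ in the second. With $t=\varepsilon_0$, this gives $K_+\ge K$ and $K_-\le K$, respectively.

For Corollary \ref{cor:family}, run Algorithm \ref{alg} at level $\alpha/N$ for each of the $N$ members, and certify if any run does. A union bound gives validity. At any pair in $\mathcal A$, the law of the data is within total variation $2n/(10n)$ of its law at one of these members. The power is therefore at least $0.9-0.2>2/3$. \qed

\subsection{Proof of Theorem \ref{thm:product}}

Write $h$ also for the cost $h(y-x)$. Let $I(z)$ be the infimum of $\KL(\pi\|\mu_0\otimes\nu_0)$ over $\pi\in\Pi(\mu_0,\nu_0)$ with $\int h\,d\pi\le z$. This function is convex and nonincreasing. Every coupling $\pi$ is a weak limit of couplings with bounded density, namely $\sum_{a,b}\pi(E_a\times E_b)\,\mu_0(\cdot|E_a)\otimes\nu_0(\cdot|E_b)$ along increasingly fine finite partitions. Hence $I$ is finite, and so continuous, on $(\OT_h(\mu_0,\nu_0),\infty)$.

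We first show that $I(t)=R(t)$. Clearly $\OT_{h,\lambda}\le t+\lambda I(t)$, so $R(t)\le I(t)$. Let $-\xi\le0$ be a subgradient of $I$ at $t$. Every coupling satisfies
\[
\KL(\pi\|\mu_0\otimes\nu_0)\ge I(t)-\xi\Big(\int h\,d\pi-t\Big).
\]
If $\xi>0$, the choice $\lambda=1/\xi$ gives $R(t)\ge I(t)$. If $\xi=0$, the product coupling shows that $I(t)=0$, and letting $\lambda\to\infty$ gives $R(t)\ge0$. The positivity claim now follows from Pinsker's inequality.

Suppose $\pi\in\Pi(\mu,\nu)$ has density at most $K$ and cost at most $t$. Let $\pi_i$ be the law of its $i$th pair of coordinates. Relative entropy with respect to a product measure is superadditive, so
\[
\log K\ge\KL(\pi\|\mu\otimes\nu)\ge\sum_iI\Big(\int h\,d\pi_i\Big)\ge d\,I(t).
\]

Conversely, fix a small $\eta>0$. Take $\pi_0\in\Pi(\mu_0,\nu_0)$ with cost at most $t-2\eta$ and relative entropy less than $I'=I(t-2\eta)+\eta$. By the law of large numbers, the set $E$ on which $\pi_0^{\otimes d}$ has density at most $e^{dI'}$ has $\pi_0^{\otimes d}$-probability tending to $1$. Let $\gamma=(1-\eta)\pi_0^{\otimes d}|_E$, with marginals $\gamma_1,\gamma_2$. For large $d$, its missing mass $z$ lies in $[\eta,2\eta]$. The coupling
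\[
\gamma+z^{-1}(\mu-\gamma_1)\otimes(\nu-\gamma_2)
\]
has cost at most $t$ and density at most $e^{dI'}+1/\eta$. Letting $d\to\infty$ and then $\eta\downarrow0$ proves that $d^{-1}\log\sK(t)\to R(t)$.

The same limit holds at $t\pm\delta$ for small $\delta$. Apply Theorem \ref{thm:main} and let $\delta\downarrow0$. If $R(t)>0$, the condition on $K_+$ holds for small $\delta$ and large $d$. If $R(t)=0$, the lower bounds are trivial. \qed

\subsection{Proof of Theorem \ref{thm:paired}}

For the lower bound, let $P'$ be the empirical law of $N<\sK_P(t+\delta)$ independent pairs $(X_i,Y_i)\sim P$. Its marginals have an optimal coupling given by a permutation. Select the first optimal permutation in a fixed order. The expectation of this coupling lies in $\Pi(\mu,\nu)$ and is at most
\[
\frac1N\sum_{i,j}\mathrm{law}(X_i,Y_j)\le P+N\mu\otimes\nu .
\]
So the expected optimal cost is at least $t+\delta$. Changing one pair changes this cost by at most $2/N$. The cost is therefore at most $t$ with probability at most $e^{-N\delta^2/2}$, and this is at most $\alpha$ when $N\ge2\delta^{-2}\log(1/\alpha)$. The rest of the proof of Theorem \ref{thm:main}(1) applies, with pairs resampled in place of points.

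For the upper bound, take $K=2\sK_P(t-\delta)$ and a coupling $\pi^0\le P+K\mu\otimes\nu$ of cost at most $t-\delta$. Put $\eta=\delta/5$ and
\[
\pi=(1-2\eta)\pi^0+\eta P+\eta\,\mu\otimes\nu,\qquad
w=\eta+(1-2\eta)\frac{d(\pi^0\wedge P)}{dP}\in[\eta,1-\eta].
\]
Then $\pi$ has cost at most $t-3\eta$, and $\gamma=\pi-wP$ satisfies $0\le\gamma\le K\mu\otimes\nu$. Let $b=\int wc\,dP$.

Add an isolated point $*$ to $S$. Extend $c$ to $\tilde c$ by setting $\tilde c(*,*)=0$, and $\tilde c=1$ when exactly one argument is $*$. Replace each observed pair by $(*,*)$ with probability $w(X,Y)$. Under $P'$, denote the resulting marginals by $\tilde\mu',\tilde\nu'$. Then
\begin{equation}\label{eq:mask}
\OT_c(\mu',\nu')\le\int wc\,dP'+\OT_{\tilde c}(\tilde\mu',\tilde\nu').
\end{equation}
To see this, restrict a coupling of $\tilde\mu',\tilde\nu'$ to $S\times S$ and add $wP'$. The result has marginals at most $\mu',\nu'$. Its missing mass equals the mass of $S\times\{*\}$, and can be matched at cost at most $1$ per unit.

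Under $P$, the new marginals $\tilde\mu,\tilde\nu$ are at least $\eta\mu,\eta\nu$ on $S$, and give mass at least $\eta$ to $*$. They are coupled by $\gamma$ together with an atom at $(*,*)$. This coupling has density at most $K/\eta^2$ and cost at most $t-b-3\eta$.

Apply Algorithm \ref{alg} to this coupling, with threshold $t-b-2\eta$ and slack $\eta$. Use the first coordinates from one half of the modified data and the second coordinates from the other half. Certify if the algorithm does and the mean of $wc$ over the original data is at most $b+\eta$.

Under the null, \eqref{eq:mask} shows that $\int wc\,dP'>b+2\eta$ or $\OT_{\tilde c}(\tilde\mu',\tilde\nu')>t-b-2\eta$. At the stated sample size, Hoeffding's inequality and Lemma \ref{lem:test} give both validity and power at least $2/3$. \qed

\section{Identity Testing}\label{app:identity}

We use the following published result. A \emph{check} is a randomized procedure that passes or fails.

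\begin{lemma}[\cite{DGPP}]\label{lem:identity}
Let $p$ be a known law on $k$ points, let $\eta\in(0,1)$, and let $H\ge1$. There is a check that uses $C\eta^{-2}(\sqrt{kH}+H)$ independent samples from an unknown law $p'$ on the same points and has the following guarantees. It passes with probability at least $1-e^{-H}$ if $p'=p$, and with probability at most $e^{-H}$ if $\TV(p',p)\ge\eta$.
\end{lemma}

We need a version in which most observations may be a blank letter $0$.

\begin{lemma}\label{lem:blank}
Let $0<k\theta\le1$, $\eta\in(0,1)$ and $H\ge1$. Observe $N$ independent letters with law $(p_0,\dots,p_k)$, where $Nk\theta\ge C\eta^{-2}(\sqrt{kH}+H)$. There is a check that passes with probability at least $1-e^{-H}$ if $p_1=\dots=p_k=\theta$, and with probability at most $e^{-H}$ if $\sum_{i\ge1}(p_i-\theta)_+>\eta k\theta$.
\end{lemma}

\begin{proof}
Put $\tau=k\theta$ and $\tau'=\sum_{i\ge1}p_i$. First require the number of nonzero letters to lie in $[N\tau/2,(1+\eta/4)N\tau]$. Given their number, these letters are independent with law $\bar p=(p_i/\tau')_{i\ge1}$. Then require them to pass the check of Lemma \ref{lem:identity} for the uniform law $\mathsf u$, with distance $\eta/4$ and error $e^{-H-1}$.

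If $p_i=\theta$ for all $i\ge1$, Chernoff's bound shows that the first step fails with probability at most $e^{-H-1}$. This proves the first guarantee. For the second, note that
\[
\sum_{i\ge1}(p_i-\theta)_+\le\tau'\,\TV(\bar p,\mathsf u)+(\tau'-\tau)_+ .
\]
If the left side exceeds $\eta\tau$, then $\tau'>(1+\eta/2)\tau$ or $\TV(\bar p,\mathsf u)\ge\eta/4$. In the former case the first step passes with probability at most $e^{-H}$, by Chernoff's bound. In the latter case the same is true of the second step.
\end{proof}

\end{document}
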